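# SUBCUBIC ALGORITHMS AND A MATRIX MULTIPLICATION LOWER BOUND FOR A CLASS OF LEAST-ELEMENT COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pang proved that a linear complementarity problem with a Z-matrix and finite upper bounds always has a least solution. We study the number of exact real arithmetic operations needed to find that solution for an arbitrary Z-matrix of order $n$. First, we compute it deterministically in $n^{5/2+o(1)}$ operations. Next, we show that $O(n^{2.31}\log(1/\varepsilon))$ operations suffice if the algorithm may change each bound and each constant term by a relative amount of at most $\varepsilon$. Both exponents use the matrix multiplication bounds of 2026. Approximation algorithms for block tridiagonal and for sparse matrices are also given. Finally, we prove that every algebraic computation tree for the exact least solution performs $\Omega(n^\omega)$ multiplications and divisions in the worst case, where $\omega$ is the exponent of matrix multiplication.

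## 1. INTRODUCTION

Given $b,c\in R^n$ with $b>0$ and a matrix $D\in R^{n\times n}$ with nonpositive off-diagonal entries, the problem $(b,c,D)$ asks for $x,y\in R^n_+$ satisfying

$$(1.1)\qquad c+Dx+y\ge 0,\qquad b-x\ge 0,\qquad x^T(c+Dx+y)=y^T(b-x)=0 .$$

It covers discretized problems with two obstacles, the Kuhn–Tucker conditions of certain nonconvex quadratic programs on a box, and the clearing of debts in a financial network. Pang [19, Theorem 3.1] showed that the $x$-parts of the solutions have a least element $\bar x$, which we call the least solution. He also gave a direct method for (1.1). It solves up to $n$ subproblems by Chandrasekaran's algorithm [11], which gives a bound of $O(n^4)$ operations.

The faster methods known to us assume more about $D$. Pang and Han [20] obtain $O(n^3)$ operations for classes of convex quadratic programs with bounded variables. Chen, Peng and Wang [12] and Vladu [25] give fast approximation algorithms for graph Laplacians and for symmetric Minkowski matrices, respectively. Besting, Hoefer and Huth [6] compute least clearing states of financial networks, where money is conserved. For proportional payments they use at most $2n$ iterations of cost $O(n^3)$ each. For a general Z-matrix, the solution set may be disconnected and $\bar x$ may depend discontinuously on the data. We know of no earlier subcubic algorithm in this generality, and of no earlier lower bound beyond the size of the input.

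This paper has three aims. In all of them $D$ ranges over arbitrary Z-matrices.

(i) We compute $\bar x$ exactly and deterministically in $n^{5/2+o(1)}$ operations (Theorem 4.1).

(ii) In $O(n^{2.31}\log(1/\varepsilon))$ operations, we compute the least solution of a problem $(b',c',D)$ whose vectors agree with $b$ and $c$ to componentwise relative error $\varepsilon$ (Theorem 4.2). The method is deterministic, and no condition number enters its cost.

(iii) We prove, without any complexity hypothesis, that algebraic computation trees need $\Omega(n^\omega)$ multiplications and divisions even to decide whether one component of $\bar x$ is positive (Theorem 5.2).

It is known that $\omega\le 9/4$ [17], and equality is announced in [18]. Given that equality, (iii) becomes $\Omega(n^{9/4})$, which rules out an exact algorithm of cost nearly linear in the $n^2$ input entries. Our proofs do not use [18]. We do not close the gap between the exponents $\omega$ and $5/2$, and we make no claim about bit complexity or rounding errors.

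Several ingredients come from earlier work. The path of Section 3 uses a driving variable, as in principal pivoting [14], and is related to the procedure of [6]. We follow it with the dynamic matrix inverse of Sankowski [22] and of van den Brand, Nanongkai and Saranurak [8]. Delayed updates have likewise been used for bandit indices [16]. The main new steps are the tree that replaces the ratio test in (ii) and the construction behind (iii). The tree is in the spirit of distributed threshold counting [13] and of vector maintenance in interior point methods [7]. The proof of (iii) draws on Rabin's argument for simultaneous positivity [21] and on the use of derivatives in lower bounds [5], [10].

Section 2 collects notation and known results. Section 3 describes a short increasing path from $0$ to $\bar x$. Section 4 gives the fast algorithms, followed by refinements for block tridiagonal and sparse matrices. Section 5 contains the lower bounds.

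## 2. NOTATION, DEFINITIONS AND KNOWN RESULTS

We write $D\in Z$ if the off-diagonal entries of $D$ are nonpositive. We write $D\in K$, and call $D$ a Minkowski matrix, if its principal minors are also positive. For $M\in Z$ the following conditions are equivalent [15]: $M\in K$; the leading principal minors of $M$ are positive; $M^{-1}\ge0$; $Mx>0$ for some $x\ge0$. Index sets as subscripts denote subvectors and submatrices, $e$ is a vector of ones, and an empty determinant equals $1$.

Throughout, $n\ge2$, $D\in Z$, $b>0$ and $0<\varepsilon\le 1/2$. An operation is an exact addition, subtraction, multiplication, division or comparison of real numbers. Put $w(x)=c+Dx$ and

$$S(b,c)=\{x:\ 0\le x\le b,\ \text{ and } w_i(x)\ge0 \text{ whenever } x_i<b_i\}.$$

The $x$-part of every solution of (1.1) lies in this set.

**Theorem 2.1** (Pang [19, Theorem 3.1]). The set $S(b,c)$ has a least element $\bar x=\bar x(b,c)$, and $\bar x$ is the $x$-part of a solution of (1.1).

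If $0<b'\le b$, $c'\ge c$ and $x\in S(b,c)$, the sign pattern of $D$ gives $\min(x,b')\in S(b',c')$. Hence $\bar x(b',c')\le\bar x(b,c)$. Because $\bar x$ can jump, we measure error in the data. With $r=|c|+|D|b$, we call $x$ an *$\varepsilon$-approximation* if

$$(2.1)\qquad \bar x\big((1-\varepsilon)b,\ c+\varepsilon r\big)\le x\le\bar x(b,c).$$

Let $\omega(1,\beta,\alpha)$ be the exponent for multiplying an $n\times n^\beta$ matrix by an $n^\beta\times n^\alpha$ matrix. It is symmetric in its three arguments, and $\omega=\omega(1,1,1)$. Extending [17], Uznański [24, Theorem 1.1] proved (see also [3]) that

$$(2.2)\qquad \omega(1,\beta,\alpha)\le 1+\beta+\frac{\max\{0,\ \alpha(1+\beta)-\beta\}^2}{4\alpha\beta}\qquad(0<\alpha\le\beta\le1).$$

The next proposition results from substituting (2.2) into the methods of [22] and [8]. We recall the argument so that the exponents can be checked.

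**Proposition 2.2.** Suppose that a square linear system of order $O(n)$ receives $R\ge n$ requests, one at a time, and is always nonsingular. A request either changes one coefficient or right-hand entry, or reads from the current solution.

(a) If a read returns the whole solution, $Rn^{3/2+o(1)}$ operations suffice. Without fast matrix multiplication, $O(Rn^2)$ suffice.

(b) If a read returns one specified component, $O(Rn^{1.30995})$ operations suffice.

*Proof:* The solution of $Mz=q$ appears in the last column of the inverse $G$ of $\begin{pmatrix}M&-q\\0&1\end{pmatrix}$. The first inversion costs $n^{\omega+o(1)}$. By the Sherman–Morrison formula, a change of one entry subtracts from $G$ a multiple of the product of one of its columns and one of its rows. This gives the bound $O(Rn^2)$.

For (a), store $G=G_0-PQ$ and append each rank-one term to $P$ and $Q$. Multiply out after every $n^{1/2}$ requests, at cost $n^{2+o(1)}$ by (2.2). A row or column of $G$ then costs $O(n^{3/2})$.

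For (b), multiply out after every $n^\beta$ requests, and append to $P,Q$ only after each batch of $n^\alpha$ requests. Let $G'=G_0-PQ$ be the inverse at the start of a batch. Let $J$ be the set of indices named so far in the batch, and let $\Delta$ be the accumulated change on $J\times J$. With $W=(I+G'_{JJ}\Delta)^{-1}$, Woodbury's formula gives

$$G=G'-G'_{\cdot J}\,\Delta W\,G'_{J\cdot},\qquad G_{JJ}=WG'_{JJ}.$$

Extending $G'_{JJ}$ by one index costs $O(n^{\alpha+\beta})$. Updating $W$, by bordering or by a rank-one change, costs $O(n^{2\alpha})$. Forming the new factors at the end of a batch costs $n^{\omega(1,\beta,\alpha)+o(1)}$. The exponent per request is therefore at most

$$\max\{\alpha+\beta,\ \ \omega(1,\beta,\alpha)-\alpha,\ \ \omega(1,1,\beta)-\beta\}.$$

For $\alpha=0.5033$ and $\beta=0.8066$, all three numbers are below $1.30995$. □

**Proposition 2.3** ([1, Theorem 2], with Markov's inequality). Let $M\in K$ have order at most $n$ and at most $m+n$ nonzero entries. Suppose that a number $\Lambda\ge\max\{2,\|M\|_\infty,\|M^{-1}\|_\infty\}$ is given and that $\|q\|_\infty\le1$. A randomized algorithm finds, with high probability, a vector $d$ with $\|Md-q\|_\infty\le1/\Lambda$ in $(m+n)^{1+o(1)}\log^{O(1)}\Lambda$ operations.

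The *nonscalar cost* of a straight-line program is its number of multiplications and divisions when affine combinations with constant coefficients are free. The *rank* of a trilinear form is the least number of products of three linear forms, one in each argument, that sum to it.

**Proposition 2.4.** (a) (Baur and Strassen [5].) A program of nonscalar cost $R$ for a rational function extends, with no new divisors, to one of nonscalar cost at most $3R$ for its gradient.

(b) ([9, Chapters 15 and 20].) If the form $\operatorname{tr}(ABC)$ on $N\times N$ matrices is a limit of trilinear forms of rank at most $R$, then $R\ge N^\omega$.

## 3. A PATH TO THE LEAST ELEMENT

Our algorithms start at $0$ and only increase $x$. The following lemma ensures that they never pass $\bar x$, even in degenerate cases.

**Lemma 3.1.** Let $0\le x\le\bar x$, $d\ge0$ and $x+d\le b$. Let $F$ be an index set that is empty or satisfies $D_{FF}\in K$. Suppose that each $j$ with $d_j>0$ satisfies one of the conditions

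(i) $w_j(x+\lambda d)<0$ for $0\le\lambda<1$;

(ii) $j\in F$ and $w_j(x+\lambda d)=0$ for $0\le\lambda<1$.

Then $x+d\le\bar x$.

*Proof:* Take the largest $\lambda\in[0,1]$ with $x'=x+\lambda d\le\bar x$, and suppose that $\lambda<1$. Then $J=\{j: d_j>0,\ x'_j=\bar x_j\}$ is nonempty. For $j\in J$ we have $\bar x_j<b_j$, so

$$0\le w_j(\bar x)=w_j(x')+\sum_{k\ne j}D_{jk}(\bar x_k-x'_k).$$

No term on the right is positive, so all of them vanish. Thus $j$ satisfies (ii), which gives $J\subseteq F$ and $(Dd)_J=0$. Moreover, $D_{jk}=0$ whenever $k\notin J$ and $d_k>0$. Therefore $D_{JJ}d_J=0$, contrary to $D_{FF}\in K$. □

For $D_{FF}\in K$ and an index $p\notin F$, called the *driving index*, define the direction

$$(3.1)\qquad d_p=1,\qquad d_F=-D_{FF}^{-1}D_{Fp},\qquad d_j=0\ \text{ otherwise}.$$

Then $d\ge0$ and $(Dd)_F=0$. The number $(Dd)_p$ is the Schur complement of $D_{FF}$ in the principal submatrix on $F\cup\{p\}$. The criterion by leading principal minors gives:

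$(3.2)\qquad$ If $w_p$ increases along $d$, the principal submatrix on $F\cup\{p\}$ is in $K$.

**Algorithm I.**

*Step 0.* Set $x=0$ and $F=U=\emptyset$.

*Step 1.* Choose $p\notin F\cup U$ with $w_p(x)<0$. If there is none, stop.

*Step 2.* Move $x$ along (3.1) until $w_p(x)=0$, or until $x_j=b_j$ for some $j$ with $d_j>0$.

*Step 3.* If $x_p=b_p$, put $p$ in $U$ and go to Step 1. Otherwise, if $w_p(x)=0$, put $p$ in $F$ and go to Step 1. In the remaining case, transfer one index $j\in F$ with $x_j=b_j$ to $U$ and go to Step 2.

*Remark 1.* The quantity $w_p$ may decrease in Step 2. The move then ends at an upper bound. This is why no assumption on the principal minors of $D$ is needed.

**Theorem 3.2.** Algorithm I stops at $\bar x$ after at most $2n$ moves.

*Proof:* By (3.1) and (3.2), the relations $w_F(x)=0$, $D_{FF}\in K$ and $x_U=b_U$ hold throughout. Every move has finite length because $d_p=1$, and $w_p<0$ before its endpoint. Lemma 3.1, applied to the displacement, shows that $x\le\bar x$ is preserved.

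After each move some index enters $F$ or $U$, and an index enters each set at most once. At termination $x\in S(b,c)$, so $x=\bar x$. □

## 4. FAST ALGORITHMS FOR LARGE PROBLEMS

The current point of Algorithm I is the solution of

$$(4.1)\qquad w-Dx=c,\qquad \mu_ix_i+\nu_iw_i=\xi_i\quad(i=1,\dots,n).$$

Here $(\mu_i,\nu_i,\xi_i)=(0,1,0)$ for $i\in F$. For $i\notin F$ we take $(\mu_i,\nu_i)=(1,0)$ and let $\xi_i$ be the current value of $x_i$. Up to a fixed sign, the determinant of (4.1) is $\det D_{FF}>0$.

When an index $j$ enters or leaves $F$, we change its three coefficients one at a time, passing through $\mu_j=\nu_j=1$. By linearity in that row, the intermediate determinant is the sum of the old and new ones. The system thus remains nonsingular.

A move changes only $\xi_p$. The rates of change along (3.1) are found by increasing $\xi_p$ by $1$ temporarily and reading the solution again.

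**Theorem 4.1.** For every $D\in Z$, the least solution can be computed exactly and deterministically in $n^{5/2+o(1)}$ operations. Without fast matrix multiplication, $O(n^3)$ operations suffice.

*Proof:* Each of the at most $2n$ moves needs $O(1)$ changes to (4.1), $O(1)$ reads of its whole solution, and $O(n)$ further operations. Apply Proposition 2.2(a). □

Whole solutions are read in order to find which bound is reached first and which $w_i$ has become negative. We now show how to watch all these conditions with a few scalar reads per index.

**Theorem 4.2.** For every $D\in Z$, a deterministic algorithm computes, in $O(n^{2.31}\log(1/\varepsilon))$ operations, vectors $b',c'$ with

$$(1-\varepsilon)b\le b'\le b,\qquad c\le c'\le c+\varepsilon|c|,$$

together with the exact least solution of $(b',c',D)$. In particular, this solution is an $\varepsilon$-approximation.

The algorithm uses at most $2n$ affine functions $s_k$, called *slacks*, each with a *cutoff* $f_k>0$.

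- Every index $i$ has the *upper slack* $b_i-x_i$, with cutoff $\varepsilon b_i$.
- Every index with $c_i>0$ has the *lower slack* $(1+\varepsilon)c_i+\sum_{j\ne i}D_{ij}x_j$, with cutoff $\varepsilon c_i$.

We have $f_k\le s_k(0)\le2f_k/\varepsilon$. Since $D\in Z$, every slack is nonincreasing in $x$. Changes in different slacks therefore cannot cancel in a sum with nonnegative weights.

Place the slacks at the leaves of a binary tree with $h=O(\log n)$ levels, the root being on level $1$, and put $\eta=1/(2h)$. Leaf $k$ has a weight $a_k$, initially $1/s_k(0)$. For each node $v$ let

$$\Phi_v(x)=\sum_{k\text{ in the subtree of }v}a_ks_k(x).$$

The node stores a number $\varphi_v$, initially $\Phi_v(0)$. Its *debt* is $\varphi_v-\Phi_v(x)$. To *refresh* $v$ means the following.

1. If $v$ is a leaf $k$ with $s_k(x)\ge f_k$, set $a_k=1/s_k(x)$. If it is a leaf with $s_k(x)<f_k$, set $a_k=0$ permanently and call the slack *retired*.
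2. If $v$ is not a leaf, refresh each child whose debt is at least $\eta$.
3. In either case, finish by setting $\varphi_v=\Phi_v(x)$.

A retired leaf has debt $0$ from then on and is never refreshed again. To *release* an index means to add it to a waiting list, unless it has been added before.

**Algorithm II.**

*Step 0.* Set $x=0$ and $F=U=\emptyset$. Release every $i$ with $c_i<0$.

*Step 1.* If the waiting list is empty, stop. Otherwise remove an index $p$ from it.

*Step 2.* Move $x$ along (3.1) until $w_p(x)=0$ or the debt of the root equals $\eta$.

*Step 3.* If $w_p(x)=0$, put $p$ in $F$. If the debt of the root equals $\eta$, refresh the root. For each upper slack just retired, put its index in $U$, removing it from $F$ if necessary. For each lower slack just retired, release its index.

*Step 4.* If $p\notin F\cup U$, go to Step 2. Otherwise release every $i$ with $c_i=0$ and $D_{ip}<0$, and go to Step 1.

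The upper slack of $p$ is unretired in Step 2 and decreases at unit rate, so each move has finite length.

**Lemma 4.3.** Unretired slacks remain positive. The total number of refreshes, over all nodes, is $O(n\log^2n\,\log(1/\varepsilon))$.

*Proof:* Weights in the subtree of $v$ change only during a refresh of $v$. The debt of $v$ is thus the decrease of $\Phi_v$ caused by the motion of $x$ since its last refresh, or since the start.

We claim that, while $x$ moves, a node on level $j$ has debt at most $j\eta$. Step 2 ensures this for the root. Let $u$ be a child of $v$. At the start, and at the end of every refresh of $v$, the debt of $u$ is below $\eta$. Until the next refresh of $v$, its increase is at most the debt of $v$, because every term of $\Phi_v$ is nonincreasing. The claim follows by induction on the level.

For an unretired leaf $k$, put $\rho_k=1/a_k$. Its stored number is $1$, so its debt is

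$$\delta=1-s_k(x)/\rho_k\le h\eta=\tfrac12 .$$

This proves positivity.

A refresh that does not retire $k$ replaces $\rho_k$ by $(1-\delta)\rho_k\le\exp(-\delta)\rho_k$. Since $f_k\le\rho_k\le2f_k/\varepsilon$, the debts cleared by such refreshes sum to at most $\ln(2/\varepsilon)$. The one remaining debt, whether outstanding or cleared at retirement, is at most $1/2$. Hence the total decrease caused by motion, summed over all leaves, is at most

$$V=2n\big(\ln(2/\varepsilon)+1\big).$$

Each refresh clears a debt of at least $\eta$, and the nodes on one level have disjoint sets of leaves. There are therefore at most $V/\eta$ refreshes per level, and at most $2h^2V$ in all. □

*Proof of Theorem 4.2:* Every move is followed by a refresh of the root or by the entry of a new index into $F$. Lemma 4.3 thus bounds the number of moves and shows that the algorithm stops.

An index $i$ has $x_i=0$ and $w_i(x)<0$ when it is released. For $c_i<0$ this is immediate, and for $c_i>0$ it is the condition for retiring the lower slack. For $c_i=0$ it holds because $x_p>0$ when $p$ enters $F\cup U$. The inequality persists while $i$ waits, since $D\in Z$. It follows, as in Theorem 3.2, that $w_F=0$ and $D_{FF}\in K$ throughout, and that $w_p<0$ before the endpoint of each move.

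Let $x^*$ be the final point and let $L$ be the set of indices never released. Then $L,F,U$ partition the indices, $x^*_L=0$ and $c_L\ge0$. Define $b'_U=x^*_U$ and $c'_L=(1+\varepsilon)c_L$, and leave the other data unchanged. An upper slack lies in $(0,\varepsilon b_i)$ when it retires, and its variable never moves again. So $b'$ and $c'$ satisfy the stated bounds.

We check that $x^*\in S(b',c')$.

- For $i\in U$, we have $x^*_i=b'_i$.
- For $i\in F$, we have $x_i^*<b_i$ by Lemma 4.3, and $w_i(x^*)=0$.
- For $i\in L$ with $c_i>0$, the number $(c'+Dx^*)_i$ is an unretired lower slack, so it is positive.
- For $i\in L$ with $c_i=0$, Step 4 shows that $D_{ij}=0$ for all $j\notin L$. Hence $(c'+Dx^*)_i=0$.

The whole path lies below $x^*\le b'$, and $c'$ agrees with $c$ on every index that moves. Lemma 3.1 therefore applies to each move for the problem $(b',c',D)$. It gives $x^*\le\bar x(b',c')$, and equality follows.

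To implement the algorithm, append the unknowns $s_k$ and $\Phi_v$ to (4.1). The new equations define the slacks, set $\Phi_k=a_ks_k$ at the leaves, and make every other $\Phi_v$ the sum over its children. They form a unit triangular block, so the enlarged system has order $O(n)$ and stays nonsingular.

A change of weight changes one coefficient. The length of a move is determined by the values and rates of change of just two unknowns, $w_p$ and the root sum. Thus each move, each change of $F$, and each refresh apart from its recursive calls needs $O(1)$ requests of the kind in Proposition 2.2(b). Step 4 costs $O(n^2)$ in all. By Lemma 4.3, the total cost is

$$O\big(n^{2.30995}\log^2n\,\log(1/\varepsilon)\big)=O\big(n^{2.31}\log(1/\varepsilon)\big).\qquad\square$$

*Remark 2.* Theorems 4.1 and 4.2 use Proposition 2.2 only through its statement. With the older bounds quoted in [8], their exponents become $2.53$ and $2.41$.

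We turn to matrices with further structure. Block tridiagonal matrices are a principal application in [19].

**Corollary 4.4.** If $D\in Z$ is block tridiagonal with blocks of order $q$, the output of Theorem 4.2 can be computed in $O(nq^3\log^3n\,\log(1/\varepsilon))$ operations.

*Proof:* Build a balanced tree on the blocks, in their natural order, and attach below each block a balanced tree on its slacks. A node $v$ of the upper tree represents an interval of blocks. The equations (4.1) for this interval determine its variables from those of the two adjacent blocks, because principal submatrices of $D_{FF}$ are nonsingular.

At $v$, store the first block of the interval, its last block, and $\Phi_v$ as affine functions of the adjacent blocks. These functions are obtained from those of the children by solving a nonsingular system of order $2q$ for the two blocks where the children meet. A change is handled by recomputing along one path to the root, and a read by evaluating along one path from the root. Each costs $O(q^3\log n)$. Step 4 costs $O(nq)$ in all. Now use Lemma 4.3. □

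For a general sparse matrix we use approximate linear solves. A diagonal shift keeps the systems that we rely on well conditioned.

**Theorem 4.5.** If $D\in Z$ has $m$ nonzero entries, a randomized algorithm finds an $\varepsilon$-approximation, with high probability, in $n(m+n)^{1+o(1)}\log^{O(1)}(2/\varepsilon)$ operations.

*Proof:* Scale the variables so that $b=e$, and divide each row with $r_i>0$ by $r_i$. Then $\|D\|_\infty\le1$, and $\|w(x)\|_\infty\le1$ on the box. Put $\gamma=\varepsilon/(5n)$.

We first show that, for nonempty $F$ and $\gamma e\le q\le e$, we can find $\sigma\ge0$ and $d$ satisfying

$$(4.2)\qquad d\ge0,\qquad \|(D_{FF}+\sigma I)d-q\|_\infty\le\gamma/2,$$

with either $\sigma=0$ or $\|d\|_\infty\ge1$.

For a trial value $\sigma\in[0,4]$, run the solver of Proposition 2.3 with $\Lambda=4/\gamma$, stopping it at its time bound. If $D_{FF}+\sigma I$ is in $K$ and its inverse has norm at most $\Lambda$, then (4.2) holds with high probability. Nonnegativity follows because $(D_{FF}+\sigma I)d>0$.

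Call $\sigma$ *accepted* if the output satisfies (4.2) and $\|d\|_\infty<1$. A value in $[3,4]$ is accepted with high probability, since the row sums of the shifted matrix are then at least $2$. If $0$ is accepted, we are done. Otherwise, bisection over multiples of $\gamma/4$ finds an accepted $\sigma$ such that $\sigma'=\sigma-\gamma/4\ge0$ is not accepted. The output $d$ for $\sigma$ satisfies

$$(D_{FF}+\sigma'I)d\ge(\gamma/4)e,\qquad 0\le d\le e.$$

So $D_{FF}+\sigma'I$ is in $K$ and its inverse has norm at most $\Lambda$. With high probability, the output for $\sigma'$ therefore satisfies (4.2). Since $\sigma'$ was not accepted, that output has norm at least $1$. This takes $O(\log(n/\varepsilon))$ calls to the solver.

Now start from $x=0$ and $F=U=\emptyset$, and put $\ell_t=-\varepsilon+2(t-1)\gamma$. Stage $t=1,2,\dots$ proceeds as follows.

1. Put in $F$ each $i\notin F\cup U$ with $w_i(x)<-\varepsilon$. Transfer to $U$ each $i\in F$ with $x_i=1$.
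2. If $w_F(x)\ge-\varepsilon e$, stop.
3. Find $\sigma,d$ as above for $q=(\ell_t+\gamma)e-w_F(x)$. Add $\lambda d$ to $x_F$, with the largest $\lambda\in[0,1]$ that keeps $x\le e$.

For $t\le2n$ we have $\ell_{t+1}<0$. Assume inductively that $w_F\le\ell_te$ before the move; newly added indices satisfy this. Then $\gamma e\le q\le e$. Since $D_{FF}d\le q+(\gamma/2)e$, we have $w_F\le\ell_{t+1}e<0$ throughout the move. This continues the induction, and Lemma 3.1(i) preserves $x\le\bar x$.

If no moving variable reaches $1$, then $\sigma=0$ and $\lambda=1$. In that case $w_F\ge(\ell_t+\gamma/2)e\ge-\varepsilon e$ afterwards. Every stage that does not stop must therefore begin by adding an index to $F$ or $U$, so there are at most $2n$ such stages. At termination $x\in S(b,c+\varepsilon r)$, which gives (2.1). □

## 5. LOWER BOUNDS

The least solution can encode $N$ successive evaluations of a linear map, although the map is written into $D$ only once.

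Let $A_1,\dots,A_k$ be nonnegative matrices whose product $P=A_1\cdots A_k$ is $N\times N$, and let $\theta\in R^N$. Let $e^{[t]}\in R^N$ have ones in its first $t$ positions and zeros elsewhere, and put

$$g_t=(Pe^{[t]})_t\qquad(t=1,\dots,N).$$

Choose $H>0$ at least as large as every entry of $Pe-\theta$ and of the vectors $A_j\cdots A_ke$.

We form a problem whose vector $x$ consists of scalars $u_1,\dots,u_{N+1}$ with upper bound $1$ and vectors $v^1,\dots,v^k$ with upper bounds $H$. Write $v^{k+1}=(u_1,\dots,u_N)$. The components of $w$ are

$$(5.1)\qquad\begin{array}{ll}-1&\text{for }u_1,\\ \theta_t+H(1-u_t)-v^1_t&\text{for }u_{t+1}\quad(1\le t\le N),\\ v^j-A_jv^{j+1}&\text{for }v^j\quad(1\le j\le k).\end{array}$$

The matrix of this problem is a Z-matrix.

**Lemma 5.1.** The least solution has $\bar u_{N+1}=1$ if $g_t>\theta_t$ for all $t$, and $\bar u_{N+1}=0$ otherwise.

*Proof:* Suppose that $g>\theta$. Every point of $S(b,c)$ has $u_1=1$ and $v^j\ge\min(He,A_jv^{j+1})$. If $u_1=\dots=u_t=1$, it follows that $v^j\ge A_j\cdots A_ke^{[t]}$ for $j=k,\dots,1$. The component of $w$ for $u_{t+1}$ is then at most $\theta_t-g_t<0$, which forces $u_{t+1}=1$.

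Suppose instead that $g_t\le\theta_t$ for some $t$. Take $u=(e^{[t]},0)$ and $v^j=A_j\cdots A_ke^{[t]}$. The components of $w$ for the $v^j$ vanish, and the one for $u_{t+1}$ is $\theta_t-g_t\ge0$. Those for the later $u$'s are nonnegative by the choice of $H$. This point lies in $S(b,c)$ and has $u_{N+1}=0$. □

An *algebraic computation tree* is a finite tree with two kinds of internal nodes. One kind applies an arithmetic operation to inputs, real constants or earlier results. The other branches on the sign of such a quantity. No admissible input may cause a division by zero. For each $n$, the algorithm of Theorem 4.1 can be written as such a tree.

**Theorem 5.2.** Let $n\ge9$. Suppose that an algebraic computation tree decides, for all problems $(b,c,D)$ of order $n$ with $D\in Z$ and $b>0$, whether $\bar x_n>0$. Then on some input it performs at least

$$\frac1{18}\left\lfloor\frac{n-1}4\right\rfloor^{\omega}$$

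multiplications and divisions.

*Proof:* Let $N=\lfloor(n-1)/4\rfloor$. Use (5.1) with three $N\times N$ matrices $z=(A,B,C)$ having entries in $(0,1)$, with $|\theta_t|<N^3+1$, and with $H=2N^3+1$. Add uncoupled variables to reach order $n$, and number $u_{N+1}$ last. The data are affine functions of $(z,\theta)$. By Lemma 5.1, the tree decides whether $s=g(z)-\theta$ is positive in every component.

We shall find a path that tests $N$ independent functions, use their level sets to approximate $g$, and extract matrix multiplication from third derivatives.

*(a) A path with $N$ independent tests.* Discard each node that divides by an identically zero function, together with its descendants; our inputs never reach it. Every remaining quantity is a rational function of $(z,s)$. Fix a numerator and a denominator for each nonzero one.

Choose positive integers $a_1,\dots,a_N$ such that the finitely many monomials $s^\kappa$ in these polynomials have distinct weights $a\cdot\kappa$. In each polynomial, the monomial of least weight has a nonzero polynomial in $z$ as its coefficient. Choose $z_0$, with entries in $(0,1)$, at which none of these coefficients vanishes.

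Write $\tau^ay=(\tau^{a_1}y_1,\dots,\tau^{a_N}y_N)$. Each nonzero quantity $f$ then has the form

$$(5.2)\qquad f(z,\tau^ay)=\tau^{a\cdot\kappa(f)}\hat f(z,y,\tau),\qquad \hat f(z,y,0)=h_f(z)\,y^{\kappa(f)}.$$

Here $\kappa(f)$ is an integer vector, $h_f(z_0)\ne0$, and $\hat f$ is analytic near $(z_0,y,0)$ for every $y\in\{1,-1\}^N$. For all small $\tau>0$, the sign of $f$ at $(z_0,\tau^ay)$ is that of $h_f(z_0)y^{\kappa(f)}$.

In particular, the inputs with $y=e$ and small $\tau>0$ follow one path $\Gamma$, which answers yes. Let $T$ be its number of multiplications and divisions.

The vectors $\kappa(f)$ of the nonzero functions tested on $\Gamma$ span all of $(\mathbb Z/2)^N$ when reduced modulo $2$. Otherwise some sign vector $y\ne e$ would satisfy $y^{\kappa(f)}=1$ for all of them. The input $(z_0,\tau^ay)$ would then follow $\Gamma$, although its correct answer is no. Hence $\Gamma$ tests functions $f_1,\dots,f_N$ whose vectors $\kappa(f_j)$ form a matrix of odd, and therefore nonzero, determinant.

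*(b) Level sets approximate $g$.* Consider the equations

$$\hat f_j(z,y,\tau)=\hat f_j(z_0,e,\tau)\qquad(j=1,\dots,N).$$

At $(z_0,e,0)$, their Jacobian in $y$ has rows $h_{f_j}(z_0)\kappa(f_j)$ and is nonsingular. The implicit function theorem gives a solution $y(z,\tau)$, analytic near $(z_0,0)$, with $y(z_0,\tau)=e$. Put

$$\theta^\tau(z)=g(z)-\tau^ay(z,\tau).$$

Since every $a_t$ is positive, the third derivatives of $\theta^\tau$ at $z_0$ converge to those of $g$ as $\tau\to0$.

*(c) These derivatives have small rank.* Fix a small $\tau>0$ and put $\theta_0=\theta^\tau(z_0)$. Let $G(z,\theta)$ be the vector $(f_1,\dots,f_N)$ expressed in the variables $(z,\theta)$. The operations on $\Gamma$ compute $G$ at nonscalar cost at most $T$, with divisors that are nonzero at $(z_0,\theta_0)$.

By (5.2) and part (b), $G(z,\theta^\tau(z))$ is constant, and the Jacobian $J$ of $G$ in $\theta$ at $(z_0,\theta_0)$ is nonsingular. Define $\theta^{(0)}(z)=\theta_0$ and

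$$\theta^{(l+1)}(z)=\theta^{(l)}(z)-J^{-1}\big(G(z,\theta^{(l)}(z))-G(z_0,\theta_0)\big).$$

The error $E_l=\theta^{(l)}-\theta^\tau$ vanishes at $z_0$, and

$$G(z,\theta^{(l)})-G(z,\theta^\tau)=\big(J+O(\|z-z_0\|)\big)E_l .$$

Induction gives $E_l=O(\|z-z_0\|^{l+1})$. Thus $\psi=e^T\theta^{(3)}$ has the same third derivative at $z_0$ as $e^T\theta^\tau$.

The matrix $J^{-1}$ is constant, so $\psi$ has nonscalar cost at most $3T$. By Proposition 2.4(a), its gradient has a program of nonscalar cost at most $9T$ whose divisors are nonzero at $z_0$.

Following Strassen [23], expand every result of this program at $z_0$, with subscripts denoting homogeneous parts. A relation $p=qr$ gives

$$p_2=q_0r_2+q_2r_0+q_1r_1 .$$

Thus a multiplication, which computes $p$, enlarges the span of the quadratic parts by at most one product of two linear forms. The same holds for a division, which computes $q$ with $r_0\ne0$. The quadratic parts of all the partial derivatives of $\psi$ therefore lie in the span of $9T$ such products. Polarization turns each product into two bilinear products. Consequently the third derivative of $\psi$ at $z_0$ has rank at most $18T$.

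*(d) Passage to the limit.* By (b) and (c), the third derivative of $e^Tg$ is a limit of trilinear forms of rank at most $18T$. Now

$$e^Tg=\operatorname{tr}(ABC\Delta),$$

where $\Delta$ is the invertible matrix with columns $e^{[1]},\dots,e^{[N]}$. Restrict the three arguments of the derivative to the $A$-, $B$- and $C$-directions, respectively, and substitute $C\Delta^{-1}$ for $C$. These linear maps do not increase rank, and the resulting limit is $\operatorname{tr}(ABC)$. Proposition 2.4(b) gives $18T\ge N^\omega$. □

*Remark 3.* The matrices in (5.1) are neither symmetric nor Minkowski. Theorem 5.2 says nothing about those subclasses, about finding an arbitrary solution, or about approximation. For approximation we have the following reduction.

**Theorem 5.3.** Fix $k\ge3$. From a directed graph with $N\ge2$ vertices and $M\ge N$ arcs, one can construct in $O(M\log N)$ operations a problem of order $O(N)$ whose Z-matrix has $O(M\log N)$ nonzero entries. For a suitable $\varepsilon=N^{-O(1)}$, every $\varepsilon$-approximation for this problem determines whether the graph has a closed walk of length $k$.

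*Proof:* Let $A$ be the adjacency matrix. Define $E_{jt}=1-A_{jt}+A_{j,t-1}\ge0$, with $A_{j0}=0$. Then $(Ee^{[t]})_j=t-A_{jt}$.

If vertex $j$ has outdegree $m_j$, row $j$ of $E$ differs from $1$ in at most $2m_j$ places. It is therefore a nonnegative combination of $O((m_j+1)\log N)$ indicator vectors of dyadic intervals. This gives a nonnegative factorization $E=E'E''$, where $E''$ lists the $O(N)$ dyadic intervals. The two factors have $O(M\log N)$ nonzero entries in all.

Apply (5.1) to the $k+1$ factors of $P=A^{k-1}E'E''$, with $\theta_t=t(A^{k-1}e)_t-\tfrac12$. The data are found by sparse matrix-vector products and have magnitude $N^{O(1)}$. Moreover,

$$g_t-\theta_t=\tfrac12-(A^k)_{tt}.$$

If there is a closed walk of length $k$, Lemma 5.1 and (2.1) give $u_{N+1}=0$ in every $\varepsilon$-approximation.

Otherwise $g-\theta=\tfrac12e$. Consider any point of $S((1-\varepsilon)b,c+\varepsilon r)$. It has $u_1=1-\varepsilon$. If $u_1=\dots=u_t=1-\varepsilon$, passing through the $k+1$ factors gives $v^1_t\ge g_t-\varepsilon N^{O(1)}$, with an exponent independent of $t$. The perturbed component of $w$ for $u_{t+1}$ is then at most $-\tfrac12+\varepsilon N^{O(1)}$. This is negative for a suitable $\varepsilon=N^{-O(1)}$, so $u_{t+1}=1-\varepsilon$. By induction and (2.1), every $\varepsilon$-approximation has $u_{N+1}\ge1-\varepsilon$. □

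Taking $k=3$ shows that approximation with polylogarithmic dependence on $1/\varepsilon$ is, up to logarithmic factors, at least as hard as detecting a triangle.

For sparse matrices, suppose that $\varepsilon$-approximations could be found in time $n^{2-\delta}\log^{O(1)}(2/\varepsilon)$ whenever $m=O(n)$, for some fixed $\delta\in(0,1)$. Pad the problem of Theorem 5.3 to order $\Theta(M\log N)$, and use color coding [2] to reduce the detection of $k$-cycles to that of closed walks. Directed $k$-cycles could then be detected in time $M^{2-\delta+o(1)}$ for every fixed $k$, in the same model of computation. The $k$-cycle hypothesis [4] asserts that this is impossible. In any model where that hypothesis holds, the exponent $2$ given by Theorem 4.5 for $m=O(n)$ is optimal.
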